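# Feedback Arc Set Is Hard to Approximate in Directed Treewidth Two, Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-ratio algorithm of Demetrescu and Finocchi approximates minimum feedback arc and vertex sets within the length λ of a longest cycle. We ask how far guarantees that depend only on the cycle structure of a digraph can go.

Assuming that NP has no subexponential-time algorithms, we prove that, for some c > 0, no polynomial-time algorithm approximates unweighted feedback arc set or weighted feedback vertex set within (log n)^c, even in n-vertex digraphs of directed treewidth two. At width one both problems can be solved exactly. Under the same assumption, the ratio (log λ)^c is impossible for every large fixed λ.

Under the Small Set Expansion Hypothesis and P ≠ NP, the last bound improves to Ω(log λ/(log log λ)²). Under these assumptions we also show that the local-ratio algorithm for weighted feedback vertex set, run on shortest cycles, has a nearly optimal ratio in terms of the longest chordless cycle.

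**Keywords:** hardness of approximation, feedback problems, directed treewidth, circumference, cycle rank.

## 1 Introduction

The feedback arc set problem (FAS) and the feedback vertex set problem (FVS) ask for a cheapest set of arcs, or of vertices, that meets every cycle of a digraph. Demetrescu and Finocchi [4] gave a combinatorial algorithm for both whose approximation ratio is the *circumference* λ, the length of a longest cycle. This guarantee depends neither on the weights nor on the size of the digraph.

Two questions follow. First, must the ratio grow with λ, even if the exponent of the running time may depend on λ? Second, does a tree-like cycle structure suffice for a bounded ratio? Digraphs of circumference λ have directed treewidth at most λ + 1 [13], and both problems can be solved exactly when the undirected treewidth is bounded [3]. One might therefore expect a ratio f(k) at directed treewidth k. Under a standard complexity assumption we answer both questions. The ratio must grow with λ, and no such function f exists, already for k = 2.

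**Related work.** General digraphs admit an O(log n log log n)-approximation [5, 18]. Hardness for every constant ratio was first derived from the Unique Games Conjecture [7, 19]. A recent preprint shows NP-hardness for every constant ratio [16]. These results are stated for unrestricted digraphs.

Kreutzer and Ordyniak [14] proved that the exact problems remain NP-complete for bounded DAG-width, and hence for bounded directed treewidth. We are not aware of an earlier result that excludes a constant ratio at any fixed directed treewidth.

Our source of hardness is the bipartite expansion problem of Khot and Saket [12], who built on Khot's quasi-random PCP [11]; see also [8]. We need polynomially related and non-constant parameters, so we prove a suitable version in Lemma 3. Its strategy is Khot's. The new ingredient is the reduction from this problem to feedback problems.

**Our results.** Let (H) be the assumption that NP ⊄ ⋂_{ε>0} DTIME(2^{n^ε}). It follows from the Exponential Time Hypothesis.

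Our main result (Theorem 1) is that, under (H), unweighted FAS and weighted FVS cannot be approximated in polynomial time within (log n)^c at directed treewidth two, for some c > 0. The best ratio on this class is therefore polylogarithmic, as it is on all digraphs. The width cannot be lowered to one.

The same reduction gives the lower bounds below for every sufficiently large fixed value of the parameter (Theorem 2). SSEH is the Small Set Expansion Hypothesis [17].

| Parameter | Achievable ratio | Lower bound under (H) | Lower bound under SSEH and P ≠ NP |
|---|---|---|---|
| circumference λ | λ [4] | (log λ)^c | Ω(log λ/(log log λ)²) |
| cycle rank r | r | r^c | Ω(r/log r) |
| longest chordless cycle ℓ | ℓ | ℓ^c | Ω(ℓ/log ℓ) |

The first two rows concern unweighted FAS and weighted FVS. The last concerns weighted FVS. Its upper bound is attained by the algorithm of [4] with the shortest-cycle heuristic suggested there.

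Section 2 fixes notation and states the results we cite. Section 3 describes the reductions, and Section 4 analyzes them.

## 2 Definitions and Notation

Paths and cycles are directed and simple. Let G = (V, A) be a digraph with nonnegative weights on its arcs or vertices.

**FAS:** Find a minimum weight set of arcs meeting every cycle of G.

**FVS:** Find a minimum weight set of vertices meeting every cycle of G.

We write opt(G) for the minimum. A cycle is *chordless* if its vertices induce no further arc.

The *cycle rank* of an acyclic digraph is 0. For any other strongly connected digraph G it is one plus the minimum cycle rank of G − v over v ∈ V. In general it is the maximum over the strong components.

We use the definition of directed treewidth from [10]. A set S ⊆ V∖Z is *Z-normal* if no walk in G − Z leaves S and returns to it. An *arboreal decomposition* consists of:

- a rooted tree;
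- a partition of V into nonempty *bags*, one for each node;
- for each tree edge, a *guard* Z ⊆ V such that the union of the bags below that edge is Z-normal.

Its width is at most k if, at every node, the bag and the guards of the incident edges together contain at most k + 1 vertices. The *directed treewidth* is the least possible width.

A *set system* (U, E) is a finite set U with a finite indexed family E of subsets. Repetitions are allowed. For D ⊆ U, let dens(D) = |D|/|U|, and let cov(D) be the fraction of members of E contained in D. The system is

- *(γ, β)-concentrated* if some D has dens(D) ≤ γ and cov(D) ≥ β;
- *(μ, σ)-spread* if every D with dens(D) ≤ μ has cov(D) ≤ σ.

We use (H) in the following equivalent form: for some ε > 0, 3SAT on formulas of length ν has no deterministic algorithm running in time 2^{O(ν^ε)}.

Besides the Schwartz–Zippel lemma, the lower bounds use three known results.

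**Fact 1** ([1], Section 3.2 and Fact 2.5). *There are α > 0 and a deterministic polynomial-time map from 3SAT formulas to binary linear codes with the following property. The relative minimum distance is at most 1/4 if the formula is satisfiable, and at least (1 + α)/4 otherwise. Moreover, minimum distance is multiplicative under tensor products.*

**Fact 2** ([9], Theorem 1.5). *There is τ ∈ (0, 1] with the following property. Let 𝔽 be a field with Q elements, let η > (Δ/Q)^τ, and let π : 𝔽^B → 𝔽. Assign to every line of 𝔽^B a polynomial of degree at most Δ on it. Suppose that the polynomial of a random line agrees with π at a random point of that line with probability at least 2η. Then π agrees with some polynomial of total degree at most Δ on at least an η fraction of 𝔽^B.*

**Fact 3** ([15], Lemma 9). *Assume SSEH and let δ > 0. Given a bipartite graph with sides of equal size, it is NP-hard to distinguish whether some complete bipartite subgraph contains a 1/2 − δ fraction of each side, or none contains a δ fraction of each side.*

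## 3 The Reductions

### 3.1 Reducing to FVS

Figure 1 turns a set system (U, E) and an integer N ≥ 2 into a vertex-weighted digraph G. Words are sequences over the alphabet E, and ∅ is the empty word.

```
Construction BUILD(U, E, N)

1. G_0 has an entry vertex s and, for each u in U, a vertex with
   label u and weight 1/|U| that receives an arc from s.

2. For i = 0, ..., N-1, the vertices of G_{i+1} are:
     a new entry vertex s and a new return vertex t;
     for each word x with |x| < N, a copy G^x of G_i, with entry s^x,
       the same labels, and weights multiplied by 1/(N |E|^|x|);
     for each word x with |x| = N, a toll vertex s^x
       of weight 1/(N |E|^N).
   Its arcs are those of the copies, together with:
     (a) s -> s^x         for |x| < N;
     (b) v -> s^{xe}      for |x| < N, e in E, and every vertex v
                          of G^x whose label belongs to e;
     (c) s^x -> t -> s^∅  for |x| = N.

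3. Give all entry and return vertices of G_N weight 3. Output G = G_N.
```

*Figure 1: From a set system to a digraph.*

Entry and return vertices are called *hubs*. They induce an acyclic digraph. The entry of a copy reaches every labelled vertex of that copy through hubs alone.

The scaling factors in step 2 sum to 1. Hence in G_i each label has total weight 1/|U|, and the tolls have total weight i/N. All non-hubs of G together weigh 2, so an optimum contains no hub.

The idea is as follows. Walking from t back to t spells a word e_1…e_N, and the letter e can be used only through a surviving vertex whose label lies in e. If a small set D contains many members of E, then deleting the labels in D obstructs almost every word. The same deletion serves all N levels of the recursion. If there is no such D, every level forces a new payment.

### 3.2 Reducing to FAS, and removing the hubs

Let L = |U|(N|E|^N)^N, so that L times each weight is an integer. Split each non-hub v of G into an arc v⁻ → v⁺, with incoming arcs entering v⁻ and outgoing arcs leaving v⁺. Replace this arc by L·w(v) internally disjoint paths of length two, where w(v) is the weight of v. Replace every other arc by 2L + 1 such paths. Call the resulting unweighted digraph G′.

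A minimal feedback arc set of G′ cuts either all or none of the paths that replace a given arc. Cutting all split arcs costs 2L, so an optimum cuts only split arcs. Hence opt(G′) = L·opt(G).

For chordless cycles we use a third digraph G°. Its vertices are the non-hubs of G, with the same weights. It has an arc v → v′ whenever G has a path from v to v′ whose interior vertices are all hubs. Every cycle of G contains at least two non-hubs, so the feedback vertex sets of G° are exactly the hub-free ones of G. Hence opt(G°) = opt(G).

All three digraphs can be built in time (2|U||E|)^{O(N²)}.

## 4 Analysis of the Reductions

### 4.1 Structure and optimum

A *block* of level i is the vertex set of one of the nested copies of G_i in G, including G itself. Its *children* are the copies G^x from which it was built. In G′, a block also contains both halves of its split vertices, and the midpoints of all paths that replace an arc whose tail lies in the block.

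Write s_K and t_K for the entry and return vertices of a block K. Blocks of level 0 are acyclic. In both G and G′ the construction gives:

**(P1)** Every arc entering K from outside ends at s_K.

**(P2)** If K has positive level, then deleting t_K from K and contracting each child to a vertex leaves an acyclic digraph.

For (P2), note that s_K receives no arc from K, arcs of type (b) lengthen the word, and the tolls of K lead only to t_K.

**Lemma 1.** *The digraphs G and G′ have directed treewidth at most 2, cycle rank at most N, and circumference at most 5(2N + 2)^N. Every chordless cycle of G° has length N + 1.*

**Proof.** *Directed treewidth.* We use singleton bags, so the nodes of the tree are the vertices. For each block K of positive level:

- make t_K the only child of s_K, with guard {s_K};
- attach to t_K, with guard {s_K, t_K}, the entries of the children of K and all remaining vertices of K that lie in no child.

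In a block K of level 0, attach all other vertices to s_K with guard {s_K}.

The set K∖{s_K} is {s_K}-normal by (P1). A walk avoiding s_K and t_K cannot return to K after leaving it, again by (P1). By (P2), it cannot return within K to a child it has left, or to a vertex outside the children. Leaves in level 0 are handled by (P1) and acyclicity. So all guards are valid, and each node involves at most three vertices.

*Cycle rank.* By (P2), each nontrivial strong component of K − t_K is a strong component of a child. By induction, a block of level i has cycle rank at most i.

*Circumference.* Let p_i be the largest number of vertices of a path within a block K of level i. Then p_0 ≤ 5. Deleting t_K splits such a path into at most two parts. Each part meets at most N children, each in one subpath. At most 10 vertices of the path lie outside the children. Thus p_{i+1} ≤ 2N·p_i + 10, which gives p_N ≤ 5(2N + 2)^N.

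*Chordless cycles.* Let C be a chordless cycle of G°, and let K be the smallest block containing it. If C meets a child K′, it enters K′ by an arc whose tail has arcs to all labelled vertices of K′. Hence C contains exactly one labelled vertex of K′.

All neighbours of a toll inside K′ are labelled vertices of K′. If C contained such a toll, it would therefore be a 2-cycle inside K′, contrary to the choice of K. So C has exactly one vertex in each child it meets. Each arc of C lengthens the word by one, except that arcs from the tolls of K return to G^∅. As G^∅ is visited once, C has length N + 1. □

**Lemma 2.** *(i) If (U, E) is (γ, β)-concentrated, then opt(G) ≤ γ + e^{−βN}.*

*(ii) If (U, E) is (μ, 1/(2N))-spread, where μ ≤ 1, then opt(G) ≥ μ/3.*

**Proof.** (i) Let D witness concentration. Let F consist of all vertices with a label in D, and all tolls, at all levels, whose word has no letter contained in D. The labelled part weighs at most γ. Each of the N levels contributes tolls of weight at most (1 − β)^N/N.

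Suppose that a cycle avoids F, and let K be the smallest block containing it. By (P2) the cycle passes through t_K. It then visits the children with words ∅, e_1, e_1e_2, …, and reaches a toll with word e_1…e_N. The arc that appends e_j has a tail whose label is in e_j∖D. So no e_j is contained in D, and the toll belongs to F. This is a contradiction.

(ii) Put b_i = μ(1 − (1 − 1/(2N))^i). We show by induction that every hub-free feedback vertex set of G_i weighs at least b_i. This suffices, because b_N ≥ μ(1 − e^{−1/2}) ≥ μ/3.

*Base step:* b_0 = 0.

*Induction step:* let F be a hub-free feedback vertex set of G_{i+1}. For |x| < N, let D_x be the set of labels u such that F contains every vertex of G^x with label u. Call a word x *blocked* if

- |x| < N and dens(D_x) > μ, or
- |x| = N and s^x ∈ F.

Choose e_1, …, e_N independently and uniformly from E, and put x_j = e_1…e_j for 0 ≤ j ≤ N. Suppose that x_N is not blocked and that e_{j+1} ⊄ D_{x_j} for all j < N. Then each G^{x_j} has a vertex v_j ∉ F with label in e_{j+1}. Joining these vertices through hubs gives a cycle

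t, s^{x_0}, …, v_0, s^{x_1}, …, v_1, …, v_{N−1}, s^{x_N}, t

that avoids F, which is impossible.

The letter e_{j+1} is independent of x_j. So, given an unblocked x_j, the event e_{j+1} ⊆ D_{x_j} has probability at most 1/(2N). A union bound yields

Σ_{j=0}^{N} Pr[x_j is blocked] ≥ 1/2.  (1)

Let W_x be the weight of F ∩ G^x before scaling. By induction, W_x ≥ b_i. If x is blocked then W_x ≥ μ, since every label weighs 1/|U|. Using 0 ≤ μ − b_i ≤ 1 and (1),

w(F) = (1/N) Σ_{j<N} 𝔼[W_{x_j}] + (1/N) Pr[x_N is blocked]

  ≥ b_i + ((μ − b_i)/N) Σ_{j=0}^{N} Pr[x_j is blocked]

  ≥ b_i + (μ − b_i)/(2N) = b_{i+1}. □

### 4.2 Hard set systems

Our digraphs have size exponential in N². To obtain a polylogarithmic lower bound, we need the gap μ/γ to be a fixed power of N. The next lemma provides this, following the approach of [11, 12].

**Lemma 3.** *For every δ > 0 there are integers d and q_0 with the following property. Given a 3SAT formula of length ν and a power of two q ≥ q_0, one can construct in deterministic time 2^{O(ν^δ log² q)} a set system that is*

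- *(2/q, q^{−d+1/2})-concentrated if the formula is satisfiable;*
- *(q^{−1+1/(4d)}, 2q^{−d+1/4})-spread otherwise.*

**Proof.** *Parameters.* Let C be a constant such that the codes of Fact 1 have length at most ν^C. For an integer k put

m = ⌈2Ck/δ⌉, Δ = 2m, R = binom(Δ + 7, 7), d = 2R + 1.

Since d grows only polynomially in k, we can fix k so that (1 + α)^k ≥ 50d. Put

ω = 4^{−k}, b = ⌈ν^{δ/2}⌉, h = ⌊(ln q)/(4ω)⌋, θ = q^{−d}.

Let 𝔽 be the field with Q = q^{⌈21d/τ⌉} elements. Throughout, q is large in terms of the constants just fixed. In particular,

Δ/Q ≤ (Δ/Q)^τ < θ^{20} and h ≥ (ln q)/(5ω).

Take the k-th tensor power of the code of Fact 1 and extend its scalars to 𝔽. Expanding codewords in a basis of 𝔽 over 𝔽_2 shows that the extension preserves the minimum distance. The relative distance is therefore at most ω in the satisfiable case, and at least 50dω otherwise.

Let Γ be a matrix whose columns form a basis of this code. The length is at most b^m, so we may index the rows and columns of Γ by subsets 𝓘 and 𝓙 of [b]^m.

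*Step 1: a homogeneous test.* For c = (c_1, …, c_m) ∈ (𝔽^b)^m and J ∈ [b]^m, write c_J = ∏_i c_i(J_i). Write c ⊗ c′ for the m-tuple of matrices c_i(c′_i)ᵀ. For a = (a^0, …, a^h) with each a^j ∈ (𝔽^b)^m, define

M_J(a) = Σ_{j=1}^{h} Σ_{I∈𝓘} Γ_{IJ} a^j_I if J ∈ 𝓙, and M_J(a) = a^0_J if J ∉ 𝓙.

Let M(a, c) = Σ_J M_J(a)c_J. Using a nonzero entry of Γ, fix a° and c° with M(a°, c°) = 1.

We test polynomials P(X, a) of total degree at most Δ, where X = (X_1, …, X_m) is a tuple of b × b matrices. The number of variables is B = O(ν^δ log q). The test chooses ρ ∈ 𝔽^m, X, a, c and c′ uniformly.

It also chooses a point a* as follows. The component a*^0 is uniform. For 1 ≤ j ≤ h, choose I^j ∈ 𝓘 and r_j ∈ 𝔽 uniformly. Let a*^j be the tuple of unit vectors indexed by I^j, with the first vector multiplied by r_j.

With Id denoting the tuple of identity matrices, P *passes* if

- (T1) P(ρ_1X_1, …, ρ_mX_m, a) = ρ_1⋯ρ_m·P(X, a);
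- (T2) P(c ⊗ c′, a) = M(a, c)·P(c° ⊗ c′, a°);
- (T3) P(Id, a*) = 0.

These are homogeneous linear equations in the values of P at five points p_1, …, p_5 ∈ 𝔽^B.

For a vector T indexed by [b]^m, put

P_T(X, a) = Σ_{J,J′} M_J(a) T_{J′} ∏_i X_i(J_i, J′_i).

Then P_T(c ⊗ c′, a) = M(a, c)·Σ_J T_J c′_J. So P_T always satisfies (T1) and (T2), and it is nonzero when T is. Moreover,

P_T(Id, a*) = Σ_{j=1}^{h} r_j (Γ T|_𝓙)_{I^j} + Σ_{J∉𝓙} T_J a*^0_J.  (2)

If the formula is satisfiable, let T be supported on 𝓙 and encode a nonzero codeword of minimum weight. By (2), P_T passes with probability at least (1 − ω)^h ≥ q^{−1/2}.

If the formula is unsatisfiable, we claim that

every nonzero P of degree at most Δ passes with probability at most 2θ^{10}.  (3)

If (T1) or (T2) fails as a polynomial identity, then P passes with probability at most 2Δ/Q. Otherwise (T1) makes P linear in each X_i. Thus P(c° ⊗ c′, a°) = Σ_J T_J c′_J for some T. By (T2), P and P_T agree on all tuples c ⊗ c′. Rank-one matrices span all matrices, so P = P_T and T ≠ 0.

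If T_J ≠ 0 for some J ∉ 𝓙, then (2) vanishes with probability at most m/Q. If not, Γ T|_𝓙 is a nonzero codeword, and (2) vanishes with probability at most e^{−50dωh} + 1/Q ≤ θ^{10} + 1/Q. This proves (3).

*Step 2: the set system.* Let U = 𝔽^B × 𝔽. A member of E is sampled as follows.

1. Sample the test and two further uniform points p_6, p_7 ∈ 𝔽^B. For y ∈ 𝔽^7 put ψ(y) = Σ_i y_i p_i.
2. Let 𝓖 be the space of polynomials on 𝔽^7 of degree at most Δ whose values at the first five unit vectors satisfy the equations of the test. Thus P∘ψ ∈ 𝓖 exactly when P passes.
3. Choose y^1, …, y^d ∈ 𝔽^7 uniformly. Put z_i = ψ(y^i) and W = {(g(y^1), …, g(y^d)) : g ∈ 𝓖}.
4. Choose ξ uniformly in W^⊥, as the image of a uniform vector of 𝔽^d under a linear surjection. Output {(z_i, ξ_i) : 1 ≤ i ≤ d}.

We list all outcomes of these uniform choices. This takes time 2^{O(ν^δ log² q)}.

In the satisfiable case, let P = P_T be the polynomial found above. Fix an 𝔽_2-linear surjection φ : 𝔽 → 𝔽_2^{log_2 q}, and let

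D = {(z, ζ) : φ(ζP(z)) = 0}.

Then dens(D) ≤ 1/q + Δ/Q ≤ 2/q.

When P passes, Σ_i ξ_iP(z_i) = 0 for every ξ ∈ W^⊥. The additive map ξ ↦ (φ(ξ_iP(z_i)))_i then takes only values whose coordinates sum to zero. There are q^{d−1} such values, so the map vanishes with probability at least q^{−d+1}. Hence cov(D) ≥ q^{−d+1/2}.

From now on the formula is unsatisfiable, and D is any set with dens(D) ≤ μ = q^{−1+1/(4d)}.

*Step 3: list decoding.* For each z, expand the indicator of D in characters:

1_D(z, ζ) = Σ_{v∈𝔽} f_z(v)(−1)^{Tr(vζ)}.

Parseval's identity gives Σ_v f_z(v)² ≤ 1. So each list Λ(z) = {v : |f_z(v)| ≥ θ} has at most θ^{−2} elements.

Let 𝓟 be the set of polynomials P of degree at most Δ with P(z) ∈ Λ(z) for at least a θ^6 fraction of all z. Then |𝓟| < 2θ^{−8}. Otherwise, inclusion–exclusion on the graphs of 2θ^{−8} of these polynomials would give an average list size of at least 2θ^{−2} − 2θ^{−16}Δ/Q > θ^{−2}.

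Call a line of 𝔽^B *bad* if it carries a polynomial of degree at most Δ that lies in the lists on at least a θ fraction of its points and is not the restriction of a member of 𝓟. We claim that

at most a θ² fraction of all lines are bad.  (4)

Suppose not, and remove from each Λ(z) the values P(z) with P ∈ 𝓟. The polynomial on a bad line still lies in the reduced lists on a fraction at least θ − |𝓟|Δ/Q ≥ θ/2 of its points.

Let π_j(z) be the j-th element of the reduced list at z. If there is none, let π_j(z) be the (Δ + 1)-th power of the first coordinate of z. For some j ≤ θ^{−2}, the line–point agreement of π_j is at least θ²·(θ/2)·θ². By Fact 2, π_j agrees with a polynomial of degree at most Δ on at least a θ^5/4 fraction of the points.

However, every such polynomial lies in the reduced lists on less than a θ^6 fraction of the points. It equals the default value on at most a (Δ + 1)/Q fraction. This contradiction proves (4).

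*Step 4: bounding cov(D).* Given all choices except ξ, the sampled set lies in D with probability

Σ_{v∈W} ∏_{i=1}^{d} f_{z_i}(v_i).

The polynomials of degree at most Δ on 𝔽^7 form a space of dimension R. Their interpolation determinant is a nonzero polynomial of degree at most RΔ. So, except with probability 2RΔ/Q ≤ θ, each of the tuples (y^1, …, y^R) and (y^{R+1}, …, y^{2R}) determines such a polynomial by its values. In that event, Cauchy–Schwarz and Parseval give

Σ_{g∈𝓖} ∏_{i=1}^{2R} |f_{z_i}(g(y^i))| ≤ 1.

Neither this event nor these products depend on y^d. Separating g = 0 and averaging over y^d, we obtain

cov(D) ≤ θ + 𝔼[(𝔼_y f_{ψ(y)}(0))^d] + 𝔼[max_{0≠g∈𝓖} 𝔼_y |f_{ψ(y)}(g(y))|],  (5)

where the outer expectations are over the test and p_6, p_7.

Let y and y′ be independent and uniform in 𝔽^7. Except with probability at most 2/Q, the vectors (y_6, y_7) and (y′_6, y′_7) are linearly independent. When they are, ψ(y) and ψ(y′) are independent and uniform in 𝔽^B. Since f_z(0) ∈ [0, 1] has mean dens(D), it follows that

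𝔼[(𝔼_y f_{ψ(y)}(0) − dens(D))²] ≤ 2/Q.

The second term of (5) is therefore at most μ^d + d√(2/Q) ≤ μ^d + θ.

For the third term, suppose that some nonzero g ∈ 𝓖 has 𝔼_y|f_{ψ(y)}(g(y))| ≥ 4θ. Then g(y) ∈ Λ(ψ(y)) for at least a 3θ fraction of all y. There are two cases.

(a) *g = P∘ψ for some P ∈ 𝓟.* Then P is nonzero and passes the test. Since 𝓟 depends only on D, (3) shows that this case has probability at most 2θ^{10}|𝓟| ≤ θ.

(b) *g ≠ P∘ψ for all P ∈ 𝓟.* Choose y and y′ uniformly. With probability at least 2θ, g lies in the lists at a θ fraction or more of the points y + xy′, x ∈ 𝔽. Except with probability at most |𝓟|Δ/Q ≤ θ, we also have g(y) ≠ P(ψ(y)) for all P ∈ 𝓟. So with probability at least θ, either ψ(y′) = 0 or the line {ψ(y) + xψ(y′)} is bad.

Averaged over all ψ, this last event has probability at most θ² + 3/Q ≤ 2θ², by (4). By Markov's inequality, case (b) has probability at most 2θ.

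The maximum in (5) never exceeds 1, so the third term is at most 4θ + θ + 2θ. Altogether, cov(D) ≤ μ^d + 9θ ≤ 2q^{−d+1/4}. □

Under SSEH, a product construction gives better parameters when N is constant.

**Lemma 4.** *Assume SSEH. For every sufficiently large N, it is NP-hard to distinguish ((8 ln N)/N, (ln N)/N)-concentrated set systems from (1/2, 1/(2N))-spread ones.*

**Proof.** Put k = ⌊log_2(N/(2 ln N))⌋ and δ = 1/(2Nk). Take an instance of Fact 3 with sides X and Y. For x ∈ X, let Y_x be the set of its non-neighbours in Y. Let U = Y^k, and let E consist of the boxes Y_{x_1} × ⋯ × Y_{x_k}, indexed by X^k.

In the first case of Fact 3, let (X′, Y′) be the complete bipartite subgraph and put D = (Y∖Y′)^k. This set contains all boxes indexed by (X′)^k. Thus

dens(D) ≤ (1/2 + δ)^k ≤ 2^{1−k} ≤ (8 ln N)/N,

cov(D) ≥ (1/2 − δ)^k ≥ 2^{−1−k} ≥ (ln N)/N.

In the second case, we claim that any S ⊆ X^j and T ⊆ Y^j of density at least jδ contain tuples that are non-adjacent in every coordinate. For j = 1 this is the assumption. For j > 1, consider on each side the first coordinates whose fibres have density at least (j − 1)δ. They form sets of density at least δ. Choose a non-adjacent pair from these sets and apply induction to its fibres.

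Now let dens(D) ≤ 1/2. Let T = U∖D, and let S index the boxes contained in D. No box indexed by S meets T, so the claim gives cov(D) < kδ = 1/(2N). □

### 4.3 The lower bounds

**Theorem 1.** *Assume (H). There is c > 0 such that no polynomial-time algorithm approximates unweighted FAS, or weighted FVS, within (log n)^c on n-vertex digraphs of directed treewidth at most 2. This holds even if a decomposition of width at most 2 is given.*

**Proof.** Let ε be as in (H). Apply Lemma 3 with δ = ε/4, and run BUILD with N = ⌊q^{d−1/4}/4⌋. Then 2q^{−d+1/4} ≤ 1/(2N). For large q we also have N·q^{−d+1/2} ≥ ln q.

By Lemma 2, opt(G) ≤ 3/q if the formula is satisfiable, and opt(G) ≥ q^{−1+1/(4d)}/3 otherwise. The two cases differ by a factor of at least

q^{1/(4d)}/9,  (6)

and the same holds for G′ and G°.

Let q be the largest power of two with q^{2d} ≤ ν^δ. Then N² ≤ ν^δ. So G, G′ and the decompositions of Lemma 1 are built in time 2^{O(ν^{3δ})}. In particular, log n = O(ν^{3δ}).

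The gap (6) is Ω(ν^{δ/(8d²)}). For c = 1/(25d²) and large ν, this exceeds (log n)^c. A polynomial-time algorithm with that ratio would decide 3SAT in time 2^{O(ν^{3δ})}, contradicting (H). □

**Theorem 2.** *Consider unweighted FAS and weighted FVS on digraphs of circumference at most λ, or of cycle rank at most r. Consider also weighted FVS on digraphs whose chordless cycles have length at most ℓ.*

*(i) Assume (H). There is c > 0 such that, for all sufficiently large fixed λ, r and ℓ, no polynomial-time algorithm achieves ratio (log λ)^c, r^c or ℓ^c, respectively.*

*(ii) Assume SSEH. There is c > 0 such that, for all sufficiently large fixed λ, r and ℓ, it is NP-hard to achieve ratio c·log λ/(log log λ)², c·r/log r or c·ℓ/log ℓ, respectively.*

**Proof.** In the three settings, let N_0 be the largest integer with 5(2N_0 + 2)^{N_0} ≤ λ, or r, or ℓ − 1, respectively. In the first setting, N_0 = Θ(log λ/log log λ). By Lemma 1, every N ≤ N_0 gives instances in the required class.

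(i) Use the reduction of Theorem 1, with q the largest power of two such that q^d ≤ N_0. Then N ≤ N_0, and the gap (6) is Ω(N_0^{1/(4d²)}). Now q is constant, so the reduction takes time 2^{O(ν^δ)}. A polynomial-time algorithm with a ratio below the gap would contradict (H).

(ii) Apply Lemmas 4 and 2 with N = N_0. The optimum of G is either at most (9 ln N)/N or at least 1/6. The reduction is polynomial because N is constant. □

### 4.4 Comparison with algorithms

The following upper bounds come from known ideas. We include them to show how close the lower bounds are. Part (iii) is closely related to the packing theorem of Guenin and Thomas [6].

**Proposition 1.** *(i) Run on shortest cycles, the algorithm of [4] approximates weighted FVS within the length ℓ of a longest chordless cycle.*

*(ii) At cycle rank r ≥ 1, weighted FAS and FVS have r-approximations running in time n^{O(r)}.*

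*(iii) At directed treewidth at most 1, both can be solved exactly in polynomial time.*

**Proof.** (i) The algorithm repeatedly subtracts the minimum weight ε on a cycle from all vertices of that cycle, and deletes the vertices that reach zero. A shortest remaining cycle is chordless. So each step removes total weight at most ℓε, and at least ε from every feasible solution. The vertices returned have lost all their weight.

(ii) Treat strong components separately. In each nontrivial one, find by exhaustive search a vertex v whose deletion lowers the cycle rank. A minimum cut gives a cheapest set meeting all cycles through v, and this costs at most the optimum of the component. Recurse on the component minus v. The subproblems at each of the r depths are disjoint, so each depth costs at most opt(G).

(iii) A *weak double-cycle* is a cyclic sequence of at least three cycles in which consecutive cycles meet in a nonempty path, other pairs are disjoint, and no vertex lies in three cycles. By [2], a digraph containing none has a function z : A → {0, 1} that sums to 1 on every cycle.

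Suppose G contains a weak double-cycle. For |Z| ≤ 1, those of its cycles that avoid Z lie in one strong component H(Z) of G − Z. This component contains all but at most one of the intersection paths. Hence any H({u}) and H({v}) share a vertex. Let H({u, v}) be the strong component of that vertex in G − {u, v}. Then H is a haven of order 3, that is, H(Z) ⊆ H(Z′) whenever Z′ ⊆ Z and |Z| ≤ 2. This forces directed treewidth at least 2 [10]. So z exists.

Let x be a fractional feedback arc set. Then x − z has no negative cycle, so some potential π satisfies z_{uv} + π(v) − π(u) ≤ x_{uv} on every arc. For ρ uniform in [0, 1), the integers

z_{uv} + ⌊π(v) + ρ⌋ − ⌊π(u) + ρ⌋

sum to 1 on every cycle, and each is positive with probability at most x_{uv}. The arcs with positive values form a feedback arc set. Hence the linear programming relaxation has value opt(G).

The existence of z survives arc deletion, so an optimal set can be found one arc at a time. It also survives vertex splitting, which gives the result for FVS. □

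## 5 Concluding Remarks

Under (H), bounded circumference yields a constant ratio for feedback problems while bounded directed treewidth does not, and the constant must grow with the circumference.

Weights are necessary in the FVS part of Theorem 1. Given a decomposition of width k, take a lowest node whose subtree contains a cycle, delete its bag and incident guards, and repeat. The cycles found are disjoint, so this standard argument gives a (k + 1)-approximation for unweighted FVS. Thus, under (H), the unweighted arc and vertex problems, which are equally hard to approximate in general, are far apart at width two.

The exponent c in Theorem 1 is small and depends on the constant ε in (H). It would be interesting to determine the true exponent at width two, and to obtain such a lower bound from P ≠ NP alone. For circumference, we have not proved a matching upper bound.

## References

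[1] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. arXiv:1010.1481.

[2] E. Berger, D. Carter and P. Seymour. When all directed cycles have the same weight. arXiv:2601.12746.

[3] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała and M. Wrochna. On directed feedback vertex set parameterized by treewidth. arXiv:1707.01470.

[4] C. Demetrescu and I. Finocchi. Combinatorial algorithms for feedback problems in directed graphs. *Information Processing Letters* 86, 2003.

[5] G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.

[6] B. Guenin and R. Thomas. Packing directed circuits exactly. *Combinatorica* 31, 2011.

[7] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing* 40, 2011.

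[8] I. M. Hair and A. Sahai. Deterministic hardness of approximation for SVP in all finite ℓ_p norms. arXiv:2604.01451.

[9] P. Harsha, M. Kumar, R. Saptharishi and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752.

[10] T. Johnson, N. Robertson, P. D. Seymour and R. Thomas. Directed tree-width. *Journal of Combinatorial Theory, Series B* 82, 2001.

[11] S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing* 36, 2006.

[12] S. Khot and R. Saket. Hardness of bipartite expansion. *ESA 2016*, LIPIcs 57, 55:1–55:17.

[13] S. Kintali. Directed width parameters and circumference of digraphs. *Theoretical Computer Science* 659, 2017.

[14] S. Kreutzer and S. Ordyniak. Digraph decompositions and monotonicity in digraph searching. *Theoretical Computer Science* 412, 2011.

[15] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

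[16] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, September 2026.

[17] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC 2010*.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[19] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9, 2013.
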